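# Minimum Cost Net-Load Balancing by a Single Sweep

Claude

*Autonomous unpublished manuscript*

## Abstract

A grid operator choosing among discrete curtailment strategies must meet a target in every time interval without exceeding a cap on total curtailment. The main theorem of Kuppannagari, Kannan and Prasanna (2017) asserts that, for nonnegative curtailment values and positive targets, the optimal cost can be matched in polynomial time if the targets and the cap are relaxed by factors $1-\epsilon$ and $1+\epsilon$. Their argument rounds the input and combines two levels of dynamic programs. We prove the same guarantee with one list of partial schedules and one short induction, using classical state trimming. The proof does not need their assumption on the ratio of the cap to the smallest target. As a corollary, we also obtain their runtime bound without that assumption.

## 1 Introduction

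A grid with a large share of solar generation alternates between shortage and surplus. Its operator can restore the balance by reducing loads or by disconnecting photovoltaic modules. These actions come in discrete amounts and each has a cost. The operator therefore has to choose a strategy for every node in every interval, curtailing enough in each interval and not too much overall.

Kuppannagari, Kannan and Prasanna [1] call this NP-hard problem Minimum Cost Net-Load Balancing. Their Theorem 5.1, read together with its proof, promises a schedule that costs no more than the optimum and meets every curtailment constraint to within a factor $1\pm\epsilon$. The runtime is polynomial in the problem size and $1/\epsilon$. Their construction needs nonnegative curtailment values and positive targets, and we keep these two conventions.

In this work, we give a shorter proof of that guarantee. If the choices are made in time order, only two constraints are open at any moment: the cap and the target of the current interval. Among partial schedules that nearly agree on these two constraints, it is enough to keep the cheapest.

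## 2 Related Works

The closest work is [1]. It rounds all curtailment values to a common unit, fills one table for each interval, and combines the intervals through a second table. The same authors later published a journal version [2]. Our comparisons and numbering refer only to the arXiv text of [1].

Similar guarantees are known for neighboring problems. Patel, Khan and Louis [3] treat knapsack with lower and upper bounds on the weight taken from each category. They obtain the optimal value with $1\pm\epsilon$ violations, again by building tables within categories and then combining the categories. Khonji, Karapetyan, Elbassioni and Chau [4] give a bicriteria scheme for scheduling power demands, with a separate rounding unit for each time slot. Their table has coordinates for all slots at once, so it has polynomial size when the number of slots is constant.

Our technique is classical. Trimming the states of a dynamic program goes back to Ibarra and Kim [5]. Woeginger [6] developed it into a general method, including the kind of induction used below. Keeping one representative in each cell of a grid also underlies the approximate Pareto sets of Papadimitriou and Yannakakis [7]. What we add is a choice of state that lets one such induction handle all the constraints of [1]. Our proofs invoke no result from these papers.

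## 3 Our Contributions

1. We prove the guarantee of [1, Theorem 5.1] from a single invariant (Theorem 4.1). The algorithm rounds no input values and has no second level.
2. We remove the assumption $\Gamma=O(T\Gamma_{\min})$ from the runtime analysis of [1]. Here $\Gamma$ is the cap, $T$ the number of intervals and $\Gamma_{\min}$ the smallest target. Repeated calls to the same algorithm also meet the specific runtime bound of [1] (Corollary 4.2).

The theorem in [1] is phrased as a statement about a particular algorithm, and we prove its guarantee for a different one. Some change is necessary, because the printed algorithm can reject a feasible instance (Section 5.2).

## 4 Net-Load Balancing Algorithm

### 4.1 Smart Grid Model

There are $M$ nodes, $N$ strategies per node and $T$ intervals. Strategy $j$ of node $b$ in interval $t$ curtails $\gamma_{bj}(t)\ge 0$ at an arbitrary cost $c_{bj}(t)$. Interval $t$ has a target $\Gamma_t>0$, and the horizon has a cap $\Gamma>0$. A *schedule* selects one strategy for each pair $(b,t)$.

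All inputs are rational, including the accuracy $\epsilon\in(0,1]$. A larger $\epsilon$ can be replaced by $1$. Runtimes count arithmetic operations, comparisons, floors and array accesses.

### 4.2 Minimum Cost Net-Load Balancing

#### 4.2.1 ILP Formulation

The problem of [1] is the following integer linear program (ILP):

$$
\begin{aligned}
\text{minimize}\quad & \sum_{b,j,t} c_{bj}(t)\,x_{bj}(t) && && (1)\\
\text{subject to}\quad & \sum_{b,j}\gamma_{bj}(t)\,x_{bj}(t)\ge\Gamma_t && \forall t, && (2)\\
& \sum_{b,j,t}\gamma_{bj}(t)\,x_{bj}(t)\le\Gamma, && && (3)\\
& \sum_j x_{bj}(t)=1,\quad x_{bj}(t)\in\{0,1\} && \forall b,t. && (4)
\end{aligned}
$$

Constraint (4) says that $x$ is a schedule. A schedule is *feasible* if it satisfies (2) and (3). We write $\mathrm{OPT}$ for the least cost of a feasible schedule.

#### 4.2.2 Approximation Algorithm

We make the $MT$ choices in order, so that *step* $k=(t-1)M+b$ treats node $b$ in interval $t$. During interval $t$, a partial schedule is summarized by its *record* $(c,s,d)$:

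- $c$ is its cost so far.
- $s$ is its total curtailment so far.
- $d=\max\{0,\Gamma_t-y\}$ is its *deficit*, where $y$ is its curtailment so far in interval $t$.

Each record is stored with its latest choice and a pointer to the record it extends, so it determines its partial schedule. Put

$$
\nu=\frac{\epsilon\Gamma}{MT},\qquad \mu_t=\frac{\epsilon\Gamma_t}{M}.
$$

Each of these is the error allowed in a constraint, divided by the number of steps that affect that constraint. The *cell* of a record is $(\lfloor s/\nu\rfloor,\lfloor d/\mu_t\rfloor)$.

**Algorithm 1: Sweep**

```text
1  L ← {(0, 0, 0)}, the record of the empty schedule
2  for t = 1, ..., T:
3      set d ← Γ_t in every record of L
4      for b = 1, ..., M:
5          Extend: replace each (c, s, d) in L by the N records
                   (c + c_bj(t), s + γ_bj(t), max{0, d − γ_bj(t)})
6          Test:   delete the records with s > (1+ε)Γ;
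                   if b = M, also delete those with d > εΓ_t
7          Trim:   keep one cheapest record in each occupied cell
8  return a cheapest schedule in L, or "infeasible" if L is empty
```

**Theorem 4.1.** *Suppose that the curtailment values are nonnegative, the targets and the cap are positive, and $0<\epsilon\le1$. Then Algorithm 1 runs in time $O(M^3NT^2/\epsilon^2)$ and has the following properties.*

*(a) If a feasible schedule exists, it returns a schedule of cost at most $\mathrm{OPT}$.*

*(b) Any schedule it returns curtails at least $(1-\epsilon)\Gamma_t$ in every interval $t$, and at most $(1+\epsilon)\Gamma$ in total.*

Appendix A contains the proof. This is the full polynomial time guarantee, although the polynomial can exceed the one computed in [1]. The next statement shows that no speed need be lost.

**Corollary 4.2.** *Under the same hypotheses, at most $T+1$ calls to Algorithm 1 achieve (a) and (b) in total time*

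$$
O\!\left(\frac{M^2NT^2}{\epsilon}+\frac{MT^3}{\epsilon^2}\right).
$$

It is proved in Appendix B.

## 5 Results and Analysis

### 5.1 Comparison of the Proofs

| | Proof in [1] | Proof of Theorem 4.1 |
|---|---|---|
| Curtailment values | Rounded | Exact |
| Structure | $T$ interval tables and a combining table | One list |
| Cost bound | Two inductions, and an argument that rounding preserves the optimum | One induction |
| Constraint violations | Two rounding estimates | Tested directly in line 6 |
| Extra runtime assumption | $\Gamma=O(T\Gamma_{\min})$ | None |

The second level disappears because one deficit coordinate serves each interval in turn. The extra assumption disappears because each constraint is measured on its own scale. In [1], the cap is measured in a unit set by the smallest target, which gives tables with about $M\Gamma/(\epsilon\Gamma_{\min})$ rows. Here the unit $\mu_t$ is used only on $[0,\Gamma_t]$.

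Under its extra assumption, [1] obtains the runtime $O(M^2NT^2/\epsilon+M^2T^3/\epsilon^2)$. Corollary 4.2 matches the first term and saves a factor $M$ in the second.

### 5.2 Rounding in the Original Algorithm

Algorithm 2 of [1] divides all curtailment values, the targets and the cap by $\mu=\epsilon\Gamma_{\min}/M$ and rounds up. Its bounds on constraint violation are valid, but this rounding can exclude every feasible schedule.

Take $T=1$, $M=2$, $\epsilon=1/2$ and $\Gamma_1=\Gamma=12$, so that $\mu=3$. Let the two nodes offer the values $\{0,4\}$ and $\{0,8\}$. The choice $4+8$ is feasible. The rounded target and cap both equal $4$, whereas the possible rounded totals are $0,2,3,5$. The algorithm therefore finds no schedule.

This defect has a standard remedy, which is to raise the rounded cap to $\lfloor\Gamma/\mu\rfloor+MT$ (compare [8, Section 2.2]). The comparison in Section 5.1 applies equally after that change.

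## 6 Conclusions

The approximation guarantee for minimum cost net-load balancing follows from one trimming invariant, because a sweep in time order has only two open constraints. The fairness and online variants in [1] are separate results and are not treated here. In particular, fairness budgets would keep $M$ further constraints open throughout the sweep.

## Appendix

## A Proof of Theorem 4.1

*Correctness:* Fix a feasible schedule $X$, and let $(c_k^*,s_k^*,d_k^*)$ be the record of its first $k$ choices. We show by induction that, after step $k=(t-1)M+b$, the list contains a record with

$$
c\le c_k^*,\qquad s\le s_k^*+k\nu,\qquad d\le d_k^*+b\mu_t. \tag{5}
$$

On entering step $k$, some record in $L$ exceeds that of $X$ by at most $(0,(k-1)\nu,(b-1)\mu_t)$, coordinate by coordinate. For $k=1$ the two records are equal. For $k>1$ this is the induction hypothesis, together with the fact that both deficits are reset to $\Gamma_t$ when $b=1$. Follow this record through the step.

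- **Extend.** Give it the strategy that $X$ uses. The three bounds persist, since both records are shifted by the same amounts, and $u\le v+e$ implies $\max\{0,u\}\le\max\{0,v\}+e$ for $e\ge0$.
- **Test.** Since $s_k^*\le\Gamma$, the extended record has $s\le\Gamma+MT\nu=(1+\epsilon)\Gamma$. If $b=M$, then $d_k^*=0$ by (2), so $d\le M\mu_t=\epsilon\Gamma_t$. Hence it is not deleted.
- **Trim.** The record kept in its cell costs no more, and differs from it by less than $\nu$ in $s$ and less than $\mu_t$ in $d$. That record satisfies (5).

Taking $X$ optimal and $k=MT$ proves (a).

*Runtime:* After line 6, every record has $0\le s\le2\Gamma$ and $0\le d\le\Gamma_t$. There are therefore at most $(2MT/\epsilon+1)(M/\epsilon+1)=O(M^2T/\epsilon^2)$ cells. Each of the $MT$ steps forms $N$ extensions per record and trims them in an array indexed by cells. The total is $O(M^3NT^2/\epsilon^2)$. Every entry of a record is a signed sum of at most $MT+1$ inputs, so the bit complexity is polynomial as well.

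*Approximation Guarantee:* Records are exact, and a returned schedule has passed line 6 at the end of every interval. This is (b). ∎

## B Proof of Corollary 4.2

Put $\delta=\epsilon/3$. For each $t$, run Algorithm 1 on interval $t$ alone, with target $\Gamma_t$, cap $\Gamma$ and accuracy $\delta/T$. Let $S_t$ be the final list, and report infeasibility if it is empty. By line 6, every member of $S_t$ curtails at least $(1-\delta)\Gamma_t$.

Now form an instance with one node and $T$ intervals. Its strategies in interval $t$ are the members of $S_t$, with their costs and curtailments. Its targets are $(1-\delta)\Gamma_t$ and its cap is $(1+\delta)\Gamma$. Run Algorithm 1 on it with accuracy $\delta$, and read the output as a schedule for the original instance.

*Correctness:* Let $X$ be optimal. Its restriction to interval $t$ is feasible for the $t$-th call. By (5), some member of $S_t$ costs no more than this restriction and curtails at most $\delta\Gamma/T$ more. These $T$ members form a feasible schedule of the one-node instance, of cost at most $\mathrm{OPT}$. Theorem 4.1(a) now gives (a).

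*Runtime:* In a one-interval call, $d=\max\{0,\Gamma_t-s\}$. As $s$ grows, the first cell coordinate never decreases and the second never increases. Their difference therefore identifies the cell and can serve as the array index. It is an integer between $-MT/\delta$ and $2MT/\delta$, so every trimmed list has $O(MT/\epsilon)$ records. The $T$ calls, of $M$ steps each, take time $O(M^2NT^2/\epsilon)$.

In the last call every strategy meets its target, so $d=0$ after each extension and only $O(T/\epsilon)$ cells are needed. There are $T$ steps, with $O(MT/\epsilon)$ strategies in each. This call takes time $O(MT^3/\epsilon^2)$.

*Approximation Guarantee:* The output uses a member of $S_t$ in interval $t$, so it curtails at least $(1-\epsilon)\Gamma_t$ there. By Theorem 4.1(b), its total curtailment is at most $(1+\delta)^2\Gamma\le(1+\epsilon)\Gamma$. ∎
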